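# When Do Long Features Make Fresher Data Better? Asymptotic Monotonicity of the Remote Inference Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a remote inference system, a receiver infers a time-varying target from a delayed sequence of sensor outputs, called a feature. The inference error need not increase with the Age of Information (AoI), but experiments suggest that it does once the feature is long. This has been attributed to long features being nearly Markovian. We study when the effect occurs for Bayes-optimal predictors. Call the error *asymptotically monotonic* if the advantage of an older feature over a fresher one vanishes, uniformly in their ages, as the feature length and the age difference grow. We prove this property for every stationary Gaussian source under quadratic loss, provided that its spectrum has no singular continuous part and its spectral density matrix is zero or nonsingular at almost every frequency. This covers every scalar spectral density, including the noise-free Jakes fading model, which becomes *less* Markovian as the feature grows. Neither spectral condition can be dropped. For finite-alphabet observations of an invertible ergodic system, the property holds for all sensors and targets if and only if the zero-entropy part of the system has discrete spectrum. When the property holds, sending stale features from a buffer gives a vanishing gain for long features, uniformly over channels and buffer sizes.

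## I. Introduction

A remote predictor, such as one that tracks a robot or a fading channel, works with features that were generated some time ago. Its error depends on the AoI $\delta$ of the feature [2] and on the number $l$ of samples in it. Shisher and Sun [3] showed that the error can decrease with $\delta$. They therefore proposed the "selection-from-buffer" model, in which the transmitter may send old samples, as an extension of the "generate-at-will" model [6]. Shisher, Ji, Hou, and Sun [1] then optimized the feature length, the buffer position, and the sending times jointly.

In the experiments of [1], [4], the error curves look increasingly monotonic as $l$ grows. Section III-B of [1] explains this by Shannon's approximation of a source by high-order Markov chains. If the effect were universal, the two design choices in [1] would be substitutes: a long feature would make its buffer position irrelevant.

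On a fixed range of ages, the effect is elementary. However, a longer feature takes longer to send, so it is used at larger ages. Scheduling therefore requires a statement that is uniform in the AoI, and Markov approximation does not give one. This paper asks when such a statement is true. All results concern the Bayes error of a stationary source. The contributions are as follows.

- We define asymptotic monotonicity and show its operational meaning. When it holds, any policy that uses only long features can set all buffer positions to zero at a vanishing cost (Theorem 1).

- For Gaussian sources and quadratic loss, we prove asymptotic monotonicity under two conditions: the spectrum has no singular continuous part, and the spectral density matrix is almost everywhere zero or nonsingular (Theorem 2). No smoothness or mixing rate is assumed.

- For noise-free Jakes fading and similar band-limited sources, the error becomes uniformly monotonic although the distance from a Markov chain diverges (Theorem 3). The Markov explanation therefore does not account for the effect in general.

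- Neither condition of Theorem 2 can be dropped. Without either one, there are a source and arbitrarily large feature lengths at which buffer selection removes almost all of the error and generate-at-will removes almost none. One example has exponentially decaying correlations (Theorem 4).

- For finite-alphabet sensors and targets on an invertible ergodic system, we obtain a dichotomy. Asymptotic monotonicity holds for all of them exactly when the Pinsker and Kronecker factors coincide (Theorem 5).

### A. Related Works

The $\epsilon$-Markov condition of [3], [4] is sufficient for approximate monotonicity. The closest result on feature length is due to Shisher and Sun [5], who proved that the error of a Gaussian AR($p$) source is monotonic for $l\ge p$. Their argument uses the finite Markov order. Our theorems cover sources of infinite order and sources for which the $\epsilon$-Markov condition fails.

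Classical prediction theory studies convergence in $l$ at a fixed horizon; see the survey [7]. The dependence on the horizon with an infinite past is studied in [8]. In our problem the two parameters grow together at an arbitrary relative speed.

The proof of Theorem 2 uses ideas from spectral theory. Lemma 2 adapts an argument of Breimesser and Pearson [9], which underlies Remling's theorem on reflectionless limits [10] and its unit-circle version [11]. The scalar case of that lemma with an almost everywhere positive density is due to Khrushchev [12]. Reflectionlessness is related to wave propagation in [13]. We need a matrix version with convergence in measure, so we prove the lemma in full. The proof of Theorem 5 uses the standard marker method of stationary coding [19].

## II. System Model and Scheduling Policy

### A. System Model and Inference Error

We use the model of [1]. The target $Y_t$ and the sensor output $V_t$, $t\in\mathbb Z$, are jointly stationary. A feature of length $l$ is $X_t^l=(V_t,\ldots,V_{t-l+1})$. For a loss function $L$, the Bayes inference error at AoI $\delta\ge0$ is the $L$-conditional entropy

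$$\mathrm{err}(\delta,l)=H_L(Y_0\mid X^l_{-\delta})=\inf_\phi\mathbb E\big[L(Y_0,\phi(X^l_{-\delta}))\big].$$

We consider two classes of sources.

- *Gaussian sources.* The process $(Y_t,V_t)$ is zero-mean and jointly Gaussian, either real or proper complex. The target is scalar, $V_t$ has dimension $d$, and the loss is quadratic.
- *Finite-alphabet sources.* Both $Y_t$ and $V_t$ take finitely many values, and $p\mapsto\inf_a\mathbb E_{Y\sim p}[L(Y,a)]$ is finite and continuous on the probability simplex. Quadratic, logarithmic, and 0–1 losses qualify.

In both classes, $\mathrm{err}$ is bounded.

### B. Scheduling Policy

The $i$-th feature $X^{l_i}_{S_i-b_i}$ has length $l_i$ and buffer position $b_i\ge0$. It is sent at time $S_i$ and delivered at time $D_i=S_i+T_i(l_i)\le S_{i+1}$. Transmission times do not depend on buffer positions, and the schedule is independent of the signal. The receiver uses the last delivered feature, so its error in slot $t\in[D_i,D_{i+1})$ is $\mathrm{err}(t-S_i+b_i,l_i)$.

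A policy is evaluated by the limit superior of its expected time-averaged error. It is *generate-at-will* if all $b_i=0$, and *zero-wait* if all $S_{i+1}=D_i$.

## III. Preliminaries: Asymptotic Monotonicity and the Value of the Buffer

The feature $X^{l+1}_{-\delta}$ contains both $X^l_{-\delta}$ and $X^l_{-\delta-1}$. Hence $\mathrm{err}(\delta,l)$ decreases in $l$ to a limit $\mathrm{err}(\delta,\infty)$ that is non-decreasing in $\delta$. For $\delta'\ge\delta$, it follows that

$$\mathrm{err}(\delta,l)-\mathrm{err}(\delta',l)\le \mathrm{err}(\delta,l)-\mathrm{err}(\delta,\infty).\tag{1}$$

The right side vanishes as $l\to\infty$ for each fixed $\delta$, but it need not vanish uniformly.

**Definition 1.** The *advantage of stale features* at lag $n\ge1$ is

$$\mathrm{adv}_n(l)=\sup_{\delta\ge0,\ \delta'\ge\delta+n}\big[\mathrm{err}(\delta,l)-\mathrm{err}(\delta',l)\big]^+.$$

The error is *asymptotically monotonic* if $\lim_{n\to\infty}\limsup_{l\to\infty}\mathrm{adv}_n(l)=0$.

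The definition allows local ripples whose width does not grow with $l$. The stronger property $\mathrm{adv}_1(l)\to0$ excludes these too. The weaker property suffices for scheduling.

**Theorem 1.** *Suppose that the error is asymptotically monotonic. For every $\eta>0$ there is an $l_0$ with the following property. In any policy with all $l_i\ge l_0$, setting every $b_i$ to zero while keeping the $S_i$ and $l_i$ increases the time-averaged error by at most $\eta$. The number $l_0$ does not depend on the channel or the buffer size.*

*Proof.* See Appendix A. ∎

The modification leaves channel usage unchanged. It therefore also applies to each source in the multi-source model of [1].

## IV. Asymptotic Monotonicity: Gaussian Source Case

### A. General Spectra

Write $V_t=\int z^{-t}\,dZ(z)$, where $z$ ranges over the unit circle. Decompose the $d\times d$ spectral measure as $d\mu=W\,dm+d\mu_s$, where $m$ is normalized arc length and $\mu_s$ is singular. We use two conditions.

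- **(A1)** The measure $\mu_s$ is zero or purely atomic.
- **(A2)** For almost every $z$, the matrix $W(z)$ is either zero or nonsingular.

Condition (A1) permits spectral lines. Condition (A2) is automatic for a scalar sensor.

**Theorem 2.** *For a Gaussian source satisfying (A1) and (A2), the following assertions hold.*

*(a) The error is asymptotically monotonic.*

*(b) If $W$ is nonsingular almost everywhere, then $\mathrm{adv}_1(l)\to0$.*

The proof, in Appendix B, has three steps.

1. When the AoI increases by one, the feature loses its newest sample and gains an older one. The two changes in error are the squared Fourier coefficients of two signals.
2. Up to negligible terms, the gained signal is the lost signal passed through a causal filter $F_l$ of gain at most one.
3. Along subsequences, $F_l$ converges on the set where $W\ne0$ to a causal filter that agrees there with an anticausal one. Such a filter cannot move appreciable energy into a long interval of ages from either side.

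The proof uses only second moments. Theorem 2 therefore also holds for the linear minimum mean-squared error of jointly wide-sense stationary processes.

### B. Band-limited Sources and Channel Prediction

The channel prediction experiment of [1] uses the Jakes model with covariance $J_0(\omega k)$. For $0<\omega<\pi$, its density is proportional to $(\omega^2-\theta^2)^{-1/2}$ on $|\theta|<\omega$ and vanishes elsewhere. With additive white observation noise, Theorem 2(b) applies. The next result covers the noise-free model.

**Theorem 3.** *Consider a scalar Gaussian source with $\mu_s=0$. Suppose that $W(e^{i\theta})$ vanishes outside $[-\omega,\omega]$, where $0<\omega<\pi$, and that*

$$\int_{-\omega}^{\omega}\frac{\log W(e^{i\theta})}{\sqrt{\omega^2-\theta^2}}\,d\theta>-\infty.\tag{2}$$

*(a) We have $\mathrm{adv}_1(l)\to0$.*

*(b) If $Y_t=V_t$, then $I(Y_0;X^l_{-1-l}\mid X^l_{-1})$ grows at least linearly in $l$. Moreover, $\sup_\delta[\mathrm{err}(\delta,l)-\mathrm{err}(\delta,\infty)]=\mathrm{Var}(Y_0)$ for every $l$.*

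*Proof.* See Appendix C. ∎

The $\epsilon$-Markov condition requires the mutual information in (b) to be at most $\epsilon^2$. Thus the best $\epsilon$ diverges with $l$. The uniform form of (1) is also trivial here, yet the error becomes monotonic.

### C. Neither Condition Can Be Dropped

**Theorem 4.** *There are two real Gaussian sources with $\mathrm{Var}(Y_0)=1$:*

*(a) a scalar source with $Y_t=V_t$ and singular continuous spectrum, which satisfies (A2);*

*(b) a two-dimensional source with exponentially decaying covariances, whose first component is $Y_t$, which satisfies (A1).*

*For each source there are lengths $l_k\to\infty$ such that the following holds on the channel $T_i(l)=l$ with time-invariant length $l_k$. Every generate-at-will policy has time-averaged error at least $1-3/k$. A zero-wait policy with a suitable fixed buffer position has time-averaged error tending to zero as $k\to\infty$.*

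*Proof.* See Appendix D. ∎

By Theorem 1, neither error is asymptotically monotonic. The buffer positions in these examples grow much faster than $l_k$.

## V. Asymptotic Monotonicity: Finite-Alphabet Source Case

Model the monitored system by an invertible ergodic measure-preserving map $\vartheta$ on a standard probability space. A sensor and a target are finite-valued measurable functions $v$ and $y$, with $V_t=v\circ\vartheta^t$ and $Y_t=y\circ\vartheta^t$.

The *Pinsker algebra* $\mathcal P$ consists of the events whose indicator processes have zero entropy rate. The *Kronecker algebra* $\mathcal K$ is generated by the eigenfunctions of $\vartheta$. They describe the deterministic part and the almost periodic part of the system, respectively. Modulo null sets, $\mathcal K\subseteq\mathcal P$ [18].

**Theorem 5.** *Exactly one of the following cases holds.*

*(a) $\mathcal P=\mathcal K$. Then, for every finite-alphabet sensor and target and every loss allowed in Section II-A, $\mathrm{err}(\delta,l)\to\mathrm{err}(\delta,\infty)$ uniformly in $\delta$. In particular, $\mathrm{adv}_1(l)\to0$.*

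*(b) $\mathcal P\ne\mathcal K$. Take any $A\in\mathcal P\setminus\mathcal K$, the target $y=\mathbf 1_A$, and quadratic loss. Put $\kappa=\mathbb E[\mathrm{Var}(Y_0\mid\mathcal K)]>0$. Then a dense $G_\delta$ set of binary sensors, in the metric $\Pr(v\ne v')$, satisfies*

$$\limsup_{l\to\infty}\mathrm{adv}_n(l)\ge\kappa\quad\text{for every }n.$$

*Proof.* See Appendix E. ∎

Case (a) includes finite-state ergodic hidden Markov sources, periodic or not. Case (b) includes every nontrivial mixing system of zero entropy. For such a system $\kappa=\mathrm{Var}(Y_0)$, the largest possible advantage.

A band-limited Gaussian source is also mixing and perfectly predictable from its infinite past. The analogy with Theorem 5 would thus suggest failure for such sources. Theorems 2 and 3 show that the failure does not occur for scalar Gaussian sensors with a spectral density.

## VI. Conclusion

Long features make the Bayes error asymptotically monotonic for Gaussian sources satisfying (A1) and (A2), and for finite-alphabet observations of ergodic systems with $\mathcal P=\mathcal K$. For these sources, buffer selection has vanishing value at large feature lengths. Outside these classes it can account for almost all of the achievable error reduction.

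The results give no convergence rate, and no rate is uniform over sources. For example, if $Y_t=V_t=U_t+U_{t-p}$ with standard white Gaussian $U_t$, then $\mathrm{adv}_1(l)\ge1/2$ for all $l<p$. We have not determined whether $\mathrm{adv}_1(l)\to0$ under (A1) and (A2) alone.

## Appendix A: Proof of Theorem 1

Let $c$ bound the oscillation of $\mathrm{err}$, and fix $\eta>0$. Choose $n$ and $l_0$ such that $\mathrm{adv}_n(l)\le\eta$ for $l\ge l_0$. Put $R=nc/\eta$. Increase $l_0$ so that the right side of (1) is at most $\eta$ for all $\delta\le R$ and $l\ge l_0$.

Fix a sample path and a finite horizon. Consider a feature of length $l\ge l_0$, position $b$, and transmission time $T$ that is used for $h\ge1$ slots before the horizon. Setting $b$ to zero adds the error

$$\sum_{j=0}^{h-1}\big[\mathrm{err}(T+j,l)-\mathrm{err}(T+b+j,l)\big]=\sum_{j=0}^{b-1}\big[\mathrm{err}(T+j,l)-\mathrm{err}(T+h+j,l)\big].$$

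If $b\ge n$ or $T+h\le R$, the left side is at most $\eta h$. Otherwise the right side is at most $nc\le\eta(T+h)$.

The transmission intervals are disjoint, and so are the intervals of use. The total increase is therefore at most $2\eta$ times the horizon. Replacing $\eta$ by $\eta/2$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2(m)$ norm. Let $\hat u(k)=\int z^ku\,dm$, the coefficient of $z^{-k}$, and let $\Pi_{\mathcal I}$ keep the coefficients with $k\in\mathcal I$. A function is *analytic* if $\hat u(k)=0$ for $k>0$, and *anti-analytic* if $\hat u(k)=0$ for $k<0$. A *contraction* is a matrix function of norm at most one almost everywhere.

### 1) Reductions

For (a), it suffices to prove

$$\limsup\big[\mathrm{err}(\delta,l)-\mathrm{err}(\delta',l)\big]\le0\tag{3}$$

along every sequence of triples with $l\to\infty$ and $\delta'-\delta\to\infty$. For (b), we must prove (3) assuming only $l\to\infty$ and $\delta'>\delta$. We may pass to subsequences freely. By (1), we may assume $\delta\to\infty$.

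Write $Y_0=\int y\,dZ+Y^\perp$, where $y\in L^2(\mu)$ is a row vector and $Y^\perp$ is orthogonal to every $V_t$. The term $Y^\perp$ adds a constant to the error, so we discard it. Then $\sqrt{\mathrm{err}(\delta,l)}$ is the $L^2(\mu)$ distance from $z^{-\delta}y$ to the row polynomials of degree less than $l$. It is a seminorm of $y$ bounded by $\|y\|_{L^2(\mu)}$. Thus a small change in $y$ changes the error by a small amount, uniformly in $(\delta,l)$.

Suppose that $y$ is supported at one atom $\zeta$. Then the distance does not depend on $\delta$. It tends to zero, because $y(\zeta)\,l^{-1}\sum_{j<l}(z/\zeta)^j\to y$ in $L^2(\mu)$. By approximation, the seminorm of the whole atomic part of any $y$ tends to zero uniformly in $\delta$.

By (A1) and (A2), we may therefore assume that $y$ vanishes at the atoms and outside

$$\Sigma=\{z:W(z)\text{ is nonsingular}\}.$$

If $m(\Sigma)=0$, we are done. Otherwise every finite block of $V$ has a nonsingular covariance matrix. After a change of coordinates, $\mathbb E[V_0V_0^*]=I$.

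Let $\nu=\mathrm{tr}\,\mu/d$, and define $s$ on the unit disk by

$$\frac1{1-s(z)}=\int\frac{d\nu(\zeta)}{1-z\bar\zeta}.$$

Then $s$ is analytic, $|s|\le1$, and $s\ne1$ almost everywhere on the circle. We use the standard bound for the normalized Cauchy transform [15, Ch. III]:

$$\Big\|(1-s(z))\int\frac{h(\zeta)\,d\nu(\zeta)}{1-z\bar\zeta}\Big\|_{H^2}\le\|h\|_{L^2(\nu)},\qquad h\in L^2(\nu).\tag{4}$$

By truncating $y$, we may assume that $y/(1-s)$ is bounded.

### 2) The Change in Error over an Interval of Ages

Let $f_l(t)$ be the whitened residual of $V_t$ given $V_{t-1},\ldots,V_{t-l}$. Let $g_l(t)$ be the whitened residual of $V_{t-l}$ given $V_t,\ldots,V_{t-l+1}$. Write $f_l(0)=\int P_l\,dZ$ and $g_l(0)=\int Q_l\,dZ$.

The normalized Levinson recursion [14] chooses the whitening so that $P_0=Q_0=I$ and

$$\begin{bmatrix}P_{l+1}\\Q_{l+1}\end{bmatrix}=H_l\begin{bmatrix}P_l\\zQ_l\end{bmatrix},\qquad H_l=\begin{bmatrix}(I-K_lK_l^*)^{-1/2}&0\\0&(I-K_l^*K_l)^{-1/2}\end{bmatrix}\begin{bmatrix}I&-K_l\\-K_l^*&I\end{bmatrix}.\tag{5}$$

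Here $K_l=\mathbb E[f_l(0)g_l(-1)^*]$ and $\|K_l\|<1$. Let $\Theta_l(z)$ be the $2d\times2d$ matrix of the first $l$ steps.

With $J=\mathrm{diag}(I,-I)$, we have $H_l^*JH_l=J$. Hence one step of (5), applied to a block column $x=[x_1;x_2]$, changes $x^*Jx$ as follows:

$$x_1^*x_1-x_2^*x_2\ \longmapsto\ x_1^*x_1-|z|^2x_2^*x_2.\tag{6}$$

In particular, $\Theta_l^*J\Theta_l=J$ on the circle.

The span of $X^{l+1}_{-\delta}$ is the orthogonal sum of the spans of $X^l_{-\delta}$ and $g_l(-\delta)$. It is also the orthogonal sum of the spans of $X^l_{-\delta-1}$ and $f_l(-\delta)$. Comparing the two decompositions and summing over ages gives

$$\mathrm{err}(\delta,l)-\mathrm{err}(\delta',l)=\sum_{k=\delta}^{\delta'-1}\Big(\big|\widehat{Q_lWy^*}(k)\big|^2-\big|\widehat{P_lWy^*}(k)\big|^2\Big).\tag{7}$$

### 3) The Filter $F_l$ and Its Limits

For $|z|>1$, define

$$C_l(z)=\sum_{k\ge0}z^{-k}\!\int\zeta^kP_l\,d\mu,\qquad A_l(z)=\sum_{k\ge1}z^{-k}\!\int\zeta^kQ_l\,d\mu.$$

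For $|z|<1$, let $R_l(z)$ be the block column formed by the complementary sums, over $k<0$ for $P_l$ and over $k\le0$ for $Q_l$.

We have $0\le d\mu/d\nu\le dI$ and $\int P_l\,d\mu\,P_l^*=\int Q_l\,d\mu\,Q_l^*=I$. Hence each entry of $P_l\,d\mu$ or $Q_l\,d\mu$ equals $h\,d\nu$ with $\|h\|_{L^2(\nu)}\le d$. Apply (4) to $h$ and $\bar h$. It follows that $C_l,A_l,R_l$ have boundary values almost everywhere, that $(1-s)R_l\in H^2$, and that

$$w_l:=|1-s|\,(\|C_l\|+\|R_l\|)\quad\text{is bounded in }L^2(m).\tag{8}$$

Fatou's theorem on Poisson integrals gives

$$\begin{bmatrix}P_l\\Q_l\end{bmatrix}W=\begin{bmatrix}C_l\\A_l\end{bmatrix}+R_l\quad\text{almost everywhere.}\tag{9}$$

**Lemma 1.** *We have $[C_l;A_l]=\Theta_l[C_0;A_0]$. Moreover, $A_l=F_lC_l$ for an anti-analytic contraction $F_l$ of mean zero. Almost everywhere on $\Sigma$, the matrix $C_l$ is invertible and $\|F_l\|<1$.*

*Proof.* Since $\int Q_{l+1}\,d\mu=\mathbb E[g_{l+1}(0)V_0^*]=0$, comparison of coefficients shows that $[C_l;A_l]$ obeys (5).

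Fix $|z|>1$. By (6), the matrices $C_l^*C_l-A_l^*A_l$ decrease with $l$. Also, $A_l(z)=\mathbb E[g_l(0)\xi^*]$ for the fixed random vector $\xi=\sum_{k\ge1}\bar z^{-k}V_k$. The components of $g_0(0),g_1(0),\ldots$ are orthonormal, so $A_l(z)\to0$ by Bessel's inequality. Therefore $A_l^*A_l\le C_l^*C_l$ for every $l$.

The matrix $C_l(\infty)=\mathbb E[f_l(0)V_0^*]$ is invertible. Hence $F_l=A_lC_l^{-1}$ is meromorphic in $|z|>1$ with norm at most one. Its singularities are removable, and $F_l(\infty)=0$.

On the circle, $C_0=I+A_0$ and $W=I+A_0+A_0^*$. Thus

$$C_l^*C_l-A_l^*A_l=C_0^*C_0-A_0^*A_0=W,$$

which proves the last assertion. ∎

**Lemma 2.** *Every sequence $l\to\infty$ has a subsequence along which $F_l\to F$ in measure on $\Sigma$. Here $F$ is an anti-analytic contraction of mean zero, and $F$ agrees almost everywhere on $\Sigma$ with an analytic contraction $G$.*

*Proof.* For a constant matrix $\Gamma$ with $\|\Gamma\|<1$, write $\Theta_l[I;\Gamma]=[x_1;x_2]$. For $|z|\le1$, (6) gives

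$$x_1^*x_1-x_2^*x_2\ge I-\Gamma^*\Gamma>0.$$

So $G_l^\Gamma=x_2x_1^{-1}$ is an analytic contraction.

By (5), $G_{l+1}^\Gamma$ is obtained from $zG_l^\Gamma$ by a linear fractional map that is independent of $\Gamma$ and analytic near zero. By induction, $G_l^\Gamma-G_l^0=O(z^l)$ at the origin. Choose a subsequence along which $F_l\to F$ and $G_l^0\to G$ weak-\* in $L^\infty$. Then $G_l^\Gamma\to G$ weak-\* for every $\Gamma$.

Now work at almost every point of $\Sigma$. The columns of $[\Gamma^*;I]$ are $J$-orthogonal to those of $[I;\Gamma]$, and $\Theta_l$ preserves this relation. Together with Lemma 1, this gives square matrices $p,q$ such that

$$\Theta_l\begin{bmatrix}\Gamma^*\\I\end{bmatrix}=\begin{bmatrix}(G_l^\Gamma)^*\\I\end{bmatrix}p,\qquad \Theta_l\begin{bmatrix}I\\F_0\end{bmatrix}=\begin{bmatrix}I\\F_l\end{bmatrix}q.$$

Taking $J$-products of these block columns yields

$$p^*p\ge I-\Gamma\Gamma^*,\qquad q^*q\ge I-F_0^*F_0,\qquad p^*(G_l^\Gamma-F_l)q=\Gamma-F_0.$$

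Consequently,

$$\|G_l^\Gamma-F_l\|\le\frac{\|\Gamma-F_0\|}{\sqrt{(1-\|\Gamma\|^2)(1-\|F_0\|^2)}}.\tag{10}$$

The right side does not depend on $l$. Given $\eta>0$, partition $\Sigma$, up to a null set, into countably many sets $E_j$ on which it is at most $\eta$ for some constant $\Gamma=\Gamma_j$. Passing to weak-\* limits gives $\|G-F\|\le\eta$ on each $E_j$. Since $\eta$ is arbitrary, $F=G$ on $\Sigma$.

Put $B_l=F_l-F$ and $B_l'=G_l^{\Gamma_j}-G$. Both $B_l^*$ and $B_l'$ are uniformly bounded analytic functions that tend to zero pointwise in the disk. So does their product, which therefore tends to zero weak-\*. On $E_j$ we have $\|B_l-B_l'\|\le\eta$ and $\|B_l\|\le2$. Hence

$$\limsup_l\int_{E_j}\mathrm{tr}(B_l^*B_l)\,dm=\limsup_l\ \mathrm{Re}\int_{E_j}\mathrm{tr}\big(B_l^*(B_l-B_l')\big)\,dm\le2d\eta\,m(E_j).$$

The integrands are uniformly bounded, so we may sum over $j$. Letting $\eta\to0$ shows that $F_l\to F$ in $L^2(\Sigma)$. ∎

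### 4) Removing Spectral Concentration

Pass to the subsequence of Lemma 2. The functions $w_l^2$ may concentrate on small sets. We remove these sets by the Kadec–Pełczyński truncation argument [17].

Along a further subsequence, $a(M)=\lim_l\int\min(w_l,M)^2dm$ exists for every positive integer $M$. By (8), it increases to a finite limit $a(\infty)$. Choose $M_l\to\infty$ so slowly that $\int\min(w_l,M_l)^2dm\to a(\infty)$. Then

$$\int\big(\min(w_l,M_l)^2-M^2\big)^+dm\to a(\infty)-a(M),$$

so the functions $\min(w_l,M_l)^2$ are uniformly integrable.

Let $\chi_l$ be the outer function with $|\chi_l|=\min(1,M_l/w_l)$ and $\chi_l(0)>0$. Since

$$-\log\chi_l(0)=\int\log^+(w_l/M_l)\,dm\le\|w_l\|_2/M_l\to0,$$

we have $\|1-\chi_l\|_2^2\le2-2\chi_l(0)\to0$. Thus $\bar\chi_ly\to y$ in $L^2(\mu)$, and we may replace $y$ by $y_l=\bar\chi_ly$ in (3) and (7). By (9),

$$\begin{bmatrix}P_l\\Q_l\end{bmatrix}Wy_l^*=\begin{bmatrix}u_l\\F_lu_l\end{bmatrix}+r_l,\qquad u_l=\chi_lC_ly^*,\qquad r_l=\big[\chi_l(1-s)R_l\big]\frac{y^*}{1-s}.$$

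Both $u_l$ and the analytic function in square brackets are bounded by a constant times $\min(w_l,M_l)$. Also, $u_l$ vanishes outside $\Sigma$.

We use the following consequence of uniform integrability.

**(U)** If $|v_l|^2$ is uniformly integrable, and $h_j$ is uniformly bounded and tends to zero in measure, then $\sup_l\|h_jv_l\|_2\to0$ as $j\to\infty$.

By (U), replacing $y^*/(1-s)$ by its Fejér mean of large degree $N$ changes $r_l$ by a uniformly small amount in $L^2$. After the replacement, $\hat r_l(k)=0$ for $k>N$. Since $\delta\to\infty$, we get $\|\Pi_{[\delta,\infty)}r_l\|_2\to0$. Lemma 2 and (U) also give $\|(F_l-F)u_l\|_2\to0$.

With $\mathcal I=[\delta,\delta')$, equation (7) now becomes

$$\mathrm{err}(\delta,l)-\mathrm{err}(\delta',l)=\|\Pi_{\mathcal I}(Fu_l)\|_2^2-\|\Pi_{\mathcal I}u_l\|_2^2+o(1).\tag{11}$$

### 5) Completion of the Proof

**Part (a).** Fix $\eta>0$. By (U), there is an $N$ such that the degree-$N$ Fejér means $F^{(N)}$ and $G^{(N)}$ satisfy

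$$\|(F-F^{(N)})u_l\|_2\le\eta,\qquad\|(G-G^{(N)})u_l\|_2\le\eta\qquad\text{for all }l.$$

These means are contractions. Since $|\mathcal I|\to\infty$ and $\|u_l\|_2$ is bounded, the pigeonhole principle gives $\tau=\tau_l$ with

$$[\tau-N,\tau+N)\subset\mathcal I,\qquad\|\Pi_{[\tau-N,\tau+N)}u_l\|_2\to0.$$

Because $G^{(N)}$ is analytic, the coefficients of $G^{(N)}u_l$ on $[\delta,\tau)$ depend only on those of $u_l$ on $[\delta,\tau+N)$. Because $F^{(N)}$ is anti-analytic, the coefficients of $F^{(N)}u_l$ on $[\tau,\delta')$ depend only on those of $u_l$ on $[\tau-N,\delta')$. Finally, $Fu_l=Gu_l$. Therefore

$$\begin{aligned}\|\Pi_{\mathcal I}(Fu_l)\|_2^2&=\|\Pi_{[\delta,\tau)}(Gu_l)\|_2^2+\|\Pi_{[\tau,\delta')}(Fu_l)\|_2^2\\&\le\|\Pi_{[\delta,\tau+N)}u_l\|_2^2+\|\Pi_{[\tau-N,\delta')}u_l\|_2^2+O(\eta)\\&=\|\Pi_{\mathcal I}u_l\|_2^2+o(1)+O(\eta).\end{aligned}$$

Substituting in (11) and letting $\eta\to0$ proves (3).

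**Part (b).** Here $F=G$ almost everywhere on the circle. So $F$ is analytic, anti-analytic, and of mean zero, which forces $F=0$. Then (11) gives (3) for arbitrary $\delta'>\delta$. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** By (7),

$$\mathrm{adv}_1(l)\le\mathrm{adv}_n(l)+n\sup_k\big|\widehat{Q_lW\bar y}(k)\big|^2.$$

By Theorem 2(a), it suffices to show that the supremum tends to zero.

The polynomial $Q_l$ is the $l$-th orthonormal polynomial of $\mu$. Condition (2) is Szegő's condition on the arc. Under it, Widom's theorem [16, Theorem 12.3], specialized to one arc, gives fixed functions $h_\pm\in L^2(\mu)$ such that

$$\|Q_l-\Phi_+^lh_+-\Phi_-^lh_-\|_{L^2(\mu)}\to0.$$

Here $\Phi_\pm$ are the two boundary values of the conformal map

$$\Phi(z)=\frac{z-1+\sqrt{(z-e^{i\omega})(z-e^{-i\omega})}}{2\sin(\omega/2)}$$

from the complement of the arc onto the exterior of the unit disk. Explicitly,

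$$\Phi_\pm(e^{i\theta})=\pm e^{i\psi_\pm(\theta)},\qquad\psi_\pm(\theta)=\frac\theta2\pm\arcsin\frac{\sin(\theta/2)}{\sin(\omega/2)}.$$

On $(-\omega,\omega)$, the second derivative $\psi_\pm''$ vanishes only at zero. On any compact subinterval avoiding zero, van der Corput's second-derivative estimate gives

$$\int e^{i(k\theta+l\psi_\pm(\theta))}\,d\theta=O(l^{-1/2})\quad\text{uniformly in }k.$$

Step functions on such intervals are dense in $L^1$, and $h_\pm W\bar y\in L^1$. The required uniform convergence follows.

**Part (b).** By Runge's theorem, every $z^{-\delta}$ is a uniform limit of polynomials on the arc. Hence $\mathrm{err}(\delta,\infty)=0$. For fixed $l$, the Riemann–Lebesgue lemma gives $\mathrm{err}(\delta,l)\to\mathrm{Var}(Y_0)$ as $\delta\to\infty$. This proves the second assertion.

Approximating $z^{-1}$ also gives a polynomial $p$, of some degree $q$, with $p(0)=1$ and $|p|\le\rho<1$ on the arc. Multiply the optimal one-step prediction error filter of order $l$ by $p^{\lfloor l/q\rfloor}$. The product is a prediction error filter of order at most $2l$, so

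$$\mathrm{err}(1,2l)\le\rho^{2\lfloor l/q\rfloor}\,\mathrm{err}(1,l).$$

The conditional mutual information equals $\frac12\log[\mathrm{err}(1,l)/\mathrm{err}(1,2l)]$ in the real case and twice this in the complex case. It therefore grows at least linearly. ∎

## Appendix D: Proof of Theorem 4

Let $\Lambda$ be the set of $j\ge0$ for which $Y_0$ is correlated with $V_{-j}$. Both constructions will satisfy

$$l_k\,|\Lambda\cap[l_k,x)|\le x/k\quad\text{for all }x>0.\tag{12}$$

This implies the bound for generate-at-will. If $[\delta,\delta+l_k)$ misses $\Lambda$, then $\mathrm{err}(\delta,l_k)=1$. A feature used for $h\ge l_k$ slots has ages in $[l_k,l_k+h)$, and all its samples have ages in $[l_k,3h)$. By (12), the error is below one in at most $3h/k$ of these slots. Every completed period of use has $h\ge l_k$, so the time-averaged error is at least $1-3/k$.

Each construction uses an increasing integer sequence $n_k$ with $n_1=1$. The zero-wait policy uses position $b=n_{k+1}-2l_k+1\ge0$. Its AoI then cycles through

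$$n_{k+1}-l_k+1,\ \ldots,\ n_{k+1}.\tag{13}$$

**Part (a).** Put $N_k=\sum_{j\le k}jn_j$ and $l_k=N_k+1$. For $j\ge2$, choose

$$n_j\ge2j(2j+1)(2N_{j-1}+1)\,l_{j-1}.$$

Let $\mathcal F_j(\theta)=\sum_{|a|\le j}\big(1-\frac{|a|}{j+1}\big)e^{ia\theta}\ge0$ be the Fejér kernel. The finite sums $\sum_ja_jn_j$ with $|a_j|\le j$ are distinct. Hence the Riesz products $\prod_{j\le k}\mathcal F_j(n_j\theta)\,dm$ converge weakly to a symmetric probability measure $\mu$. Its Fourier coefficients vanish off these sums, and the coefficient at $n_j$ is $j/(j+1)$. Let $Y_t=V_t$ be the real Gaussian process with this spectrum.

A positive sum whose largest nonzero index is $j$ lies in $[n_j/2,N_j]$. So $\Lambda\cap[l_k,x)$ is empty for $x\le n_{k+1}/2$. If $n_j/2<x\le n_{j+1}/2$ with $j>k$, it has at most $(2j+1)(2N_{j-1}+1)$ elements. Multiplying by $l_k\le l_{j-1}$ gives at most $n_j/(2j)\le x/k$, which proves (12).

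By (12), $\Lambda$ has density zero, so $\mu$ has no atoms by Wiener's theorem. Its coefficients at $n_j$ tend to one, so it has no absolutely continuous part. Every feature with an age in (13) contains $V_{-n_{k+1}}$. Its error is thus at most $1-\big(\frac{k+1}{k+2}\big)^2$, which tends to zero.

**Part (b).** Put $l_k=(k+1)n_k$ and choose $n_j\ge j^2l_{j-1}$. For i.i.d. standard Gaussian $U_t$, define

$$Y_t=U_t,\qquad V_t=\Big(U_t,\ \sum_{j\ge1}2^{-n_j}U_{t+n_j}\Big).$$

The covariances decay exponentially, the spectral density has rank one, and $\Lambda=\{0,n_1,n_2,\ldots\}$.

The set $\Lambda\cap[l_k,x)$ is empty for $x\le n_{k+1}$. If $n_j<x\le n_{j+1}$ with $j>k$, it has at most $j$ elements, and $jl_k\le n_j/j\le x/k$. This proves (12).

All but $n_k$ of the $l_k$ ages in (13) are at most $n_{k+1}-n_k$. At these ages, the feature contains the second component of $V_{-n_{k+1}}$ and also $U_{-n_{k+1}+n_j}$ for every $j\le k$. Subtracting these known terms and multiplying by $2^{n_{k+1}}$ estimates $U_0$ with error $\sum_{j>k+1}4^{-(n_j-n_{k+1})}$, which tends to zero. The remaining ages form a fraction $1/(k+1)$ of the cycle. ∎

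## Appendix E: Proof of Theorem 5

We use the following standard facts [18].

- The tail $\sigma$-algebra of a finite-valued process on the system is contained in $\mathcal P$.
- Every function in $L^2(\mathcal K)$ has a precompact orbit.
- If $\xi\perp L^2(\mathcal K)$, then $|\langle\xi\circ\vartheta^t,\xi\rangle|^2$ has Cesàro mean zero.

Norms in this appendix are $L^2$ norms on the probability space.

**Part (a).** Let $\mathcal G_\delta=\sigma(V_{-\delta},V_{-\delta-1},\ldots)$ and $\mathcal T=\bigcap_\delta\mathcal G_\delta$. Then $\mathcal T$ is invariant and $\mathcal T\subseteq\mathcal K$. For each indicator $\xi=\mathbf 1\{Y_0=a\}$, we claim that

$$\sup_\delta\big\|\mathbb E[\xi\mid X^l_{-\delta}]-\mathbb E[\xi\mid\mathcal G_\delta]\big\|\to0.\tag{14}$$

Write $\xi=\xi'+\xi''$ with $\xi'=\mathbb E[\xi\mid\mathcal T]$.

For $\xi'$, the norm in (14) equals $\|\mathbb E[\xi'\circ\vartheta^\delta\mid X_0^l]-\xi'\circ\vartheta^\delta\|$. The orbit of $\xi'$ is precompact in $L^2(\mathcal G_0)$, and martingale convergence is uniform on precompact sets.

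For $\xi''$, the norm is at most $\|\mathbb E[\xi''\mid\mathcal G_\delta]\|$. This tends to zero as $\delta\to\infty$ by reverse martingale convergence. Martingale convergence handles each of the finitely many remaining $\delta$.

This proves (14). The Bayes risk is uniformly continuous on the simplex, so $\mathrm{err}(\delta,l)$ converges uniformly in $\delta$. Now apply (1).

**Part (b).** For $j\ge1$, let $\mathcal O_j$ be the set of binary sensors for which

$$\mathrm{err}(\delta,l)-\mathrm{err}(\delta',l)>\kappa-1/j$$

for some $l\ge j$, $\delta\ge0$, and $\delta'\ge\delta+j$. Replacing $v$ by $v'$ changes $\mathrm{err}(\delta,l)$ by at most $l\Pr(v\ne v')$, so $\mathcal O_j$ is open. The space of binary sensors is complete, and every sensor in $\bigcap_j\mathcal O_j$ has the asserted property. By Baire's theorem, it suffices to show that each $\mathcal O_j$ is dense.

*Step 1: every sensor has a bad age in a fixed range.* Put $\xi_t=Y_t-\mathbb E[Y_t\mid\mathcal K]$, so that $\|\xi_t\|^2=\langle Y_t,\xi_t\rangle=\kappa$. Let $\Pi$ be conditional expectation given $X_0^l$. It has rank at most $2^l$. By stationarity,

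$$\mathrm{err}(\delta,l)=\|Y_\delta-\Pi Y_\delta\|^2\ge2\langle Y_\delta-\Pi Y_\delta,\xi_\delta\rangle-\kappa\ge\kappa-2\|\Pi\xi_\delta\|.$$

Bounding the operator norm of the Gram matrix of $\xi_0,\ldots,\xi_{N-1}$ by its Frobenius norm gives

$$\sum_{\delta=0}^{N-1}\|\Pi\xi_\delta\|^2\le2^l\Big(\sum_{t,t'=0}^{N-1}|\langle\xi_t,\xi_{t'}\rangle|^2\Big)^{1/2}=2^l\,o(N).$$

Thus, for every $\eta>0$ and $l$, there is an integer $N(\eta,l)$, *independent of the sensor*, such that $\mathrm{err}(\delta,l)\ge\kappa-\eta$ for some $\delta<N(\eta,l)$.

*Step 2: a small change in the sensor creates a good age beyond that range.* Fix a sensor $v$ and $0<\eta<1/(4j)$. Take $n\ge j$ large, and put

$$q=\lceil\eta n\rceil,\qquad l=2n,\qquad \Delta=N(\eta,2n)+j+n.$$

The process $Y_t$ has zero entropy rate. By the Shannon–McMillan theorem, some set of at most $2^{\eta n/2}$ words of length $2n-1$ has probability at least $1-\eta$. Their subwords of length $n$ form a list $\mathcal W$ of size at most $n2^{\eta n/2}\le2^q$.

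The system is aperiodic, since otherwise $\mathcal P=\mathcal K$. Rokhlin's lemma gives a tower of height $n$ and probability at least $1-\eta$. Each visit to its base at time $t$ starts a *frame* $t,\ldots,t+n-1$, and different frames are disjoint. Define a sensor $v'$ as follows.

- Outside frames, output $0$.
- Begin a frame with the marker $0\,1^{q+1}\,0$.
- Next output the $q$-bit index of $(Y_{t+\Delta},\ldots,Y_{t+\Delta+n-1})$ in $\mathcal W$, followed by $0$. Use the zero index if the word is absent.
- In the rest of the frame, copy $v$, but set every $q$-th symbol to $0$.

For large $n$,

$$\Pr(v\ne v')\le\eta+\frac{2q+4}{n}+\frac1q\le4\eta.$$

A run of $q+1$ ones occurs only in a marker.

With probability at least $1-\eta$, the time $1-n$ lies in a frame. This frame is then contained in the feature $X_0^{2n}$ of the new sensor, and its marker identifies it. The word that it encodes includes $Y_{\delta'}$, where $\delta'=\Delta-n+1$. That word is a subword of $(Y_{\delta'-n+1},\ldots,Y_{\delta'+n-1})$, so it belongs to $\mathcal W$ outside another event of probability at most $\eta$.

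The receiver therefore recovers $Y_{\delta'}$ with probability at least $1-2\eta$, and $\mathrm{err}(\delta',2n)\le2\eta$. Step 1, applied to $v'$, gives an age $\delta\le\delta'-j$ with $\mathrm{err}(\delta,2n)\ge\kappa-\eta$. Hence $v'\in\mathcal O_j$. Since $\eta$ can be arbitrarily small, $\mathcal O_j$ is dense. ∎

## References

[1] M. K. C. Shisher, B. Ji, I.-H. Hou, and Y. Sun, "Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, 2023. arXiv:2308.10094.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] M. K. C. Shisher and Y. Sun, "How does data freshness affect real-time supervised learning?" *ACM MobiHoc*, 2022.

[4] M. K. C. Shisher, Y. Sun, and I.-H. Hou, "Timely communications for remote inference," arXiv:2404.16281, 2024.

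[5] M. K. C. Shisher and Y. Sun, "On the monotonicity of information aging," arXiv:2403.03380, 2024.

[6] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[7] N. M. Babayan and M. S. Ginovyan, "Asymptotic behavior of the prediction error for stationary sequences," *Probab. Surveys*, vol. 20, 2023.

[8] "Temporal information," arXiv:2612.48381.

[9] S. V. Breimesser and D. B. Pearson, "Asymptotic value distribution for solutions of the Schrödinger equation," *Math. Phys. Anal. Geom.*, vol. 3, 2000.

[10] C. Remling, "The absolutely continuous spectrum of Jacobi matrices," *Ann. of Math.*, vol. 174, 2011.

[11] J. Breuer, E. Ryckman, and M. Zinchenko, "Right limits and reflectionless measures for CMV matrices," *Comm. Math. Phys.*, vol. 292, 2009.

[12] S. Khrushchev, "Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$," *J. Approx. Theory*, vol. 108, 2001.

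[13] J. Breuer, E. Ryckman, and B. Simon, "Equality of the spectral and dynamical definitions of reflection," *Comm. Math. Phys.*, vol. 295, 2010.

[14] M. Morf, A. Vieira, and T. Kailath, "Covariance characterization by partial autocorrelation matrices," *Ann. Statist.*, vol. 6, 1978.

[15] D. Sarason, *Sub-Hardy Hilbert Spaces in the Unit Disk*. Wiley, 1994.

[16] H. Widom, "Extremal polynomials associated with a system of curves in the complex plane," *Adv. Math.*, vol. 3, 1969.

[17] M. I. Kadec and A. Pełczyński, "Bases, lacunary sequences and complemented subspaces in the spaces $L_p$," *Studia Math.*, vol. 21, 1962.

[18] E. Glasner, *Ergodic Theory via Joinings*. American Mathematical Society, 2003.

[19] P. C. Shields, *The Ergodic Theory of Discrete Sample Paths*. American Mathematical Society, 1996.
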